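\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}

\newcommand{\Norm}[1]{\|#1\|}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Flow}{\varphi}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Maps}{\mathcal{C}}
\newcommand{\Flows}{\mathcal{F}}
\newcommand{\Acc}{\mathcal{A}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\Lie}{\mathcal{L}_0}
\newcommand{\ad}{\operatorname{ad}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{sublemma}{Sublemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Polynomial-time learning of flows of unstable control systems by
recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

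\begin{abstract}
We study the cost of learning the flow function of a nonlinear control
system over $T$ control periods. Without stability, the standard
guarantees deteriorate exponentially in $T$. We prove that a recurrent
neural network which is accurate over the whole horizon can be learned
with a number of trajectories and of arithmetic operations polynomial in
$T$ and in the inverse accuracy. The data are noisy trajectories with
known random initial states and inputs. The system is analytic, has a
trapping region and satisfies a generic accessibility condition; no
stability, hyperbolicity, mixing or parametric form is assumed. For
chaotic systems the guarantee holds uniformly over initial states and
inputs, whereas every method using only short trajectories or samples of
the vector field needs exponentially many measurements. The assumptions
of the main theorem are verified for the controlled FitzHugh-Nagumo and
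Lorenz equations.
\end{abstract}

\section{Introduction}

A simulation model has to predict a whole trajectory from an initial
state and an input, with no further measurements. Aguiar, Das and
Johansson~\cite{Aguiar23a} proposed to learn this map, the flow function,
from noisy trajectories by means of a discrete-time Recurrent Neural
Network (RNN). In~\cite{Aguiar23b} they proved that their architecture is
universal on bounded time intervals. They argue that the approach is
preferable to learning a vector field, whose errors accumulate along
trajectories, and they leave its sample complexity open.

The main obstacle is the horizon. The risk bound of Hanson, Raginsky and
Sontag~\cite{Hanson21} for continuous-time RNNs grows exponentially with
it, and the usual remedy is to assume
stability~\cite{Hanson20,Ljung78}. Non-asymptotic results in nonlinear
identification mostly concern exactly measured states, and bound a
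parameter error or a one-step error by a power of the sample size;
see~\cite{Mania22,Ziemann23,Musavi24} and the works cited there. For a
chaotic system, an error of this size certifies a horizon only
logarithmic in the amount of data. Long forecasts of chaotic systems have
been obtained numerically by polynomial regression, but from noise-free
data~\cite{Schotz25}.

Long trajectories can be far more informative than short ones. Horbelt
and Timmer~\cite{Horbelt03} found exponential scaling laws for the
precision of parameter estimates in chaotic models. This information is
hard to extract, because the simulation loss becomes exponentially rough
as the horizon grows~\cite{Ribeiro20,Mikhaeil22}. A common heuristic is
to lengthen the fitting window gradually~\cite{Pires96}. We know of no
earlier proof that this or any other method learns a nonparametric class
containing chaotic systems from noisy data at a cost polynomial in the
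horizon.

This paper makes three contributions. Firstly, we give such a method for
the architecture of~\cite{Aguiar23b}. One algorithm covers stable,
multistable, oscillatory and chaotic systems, at any fixed noise level
and without choosing the experiments. Secondly, for chaotic systems we
obtain the uniform approximation property of~\cite{Aguiar23b} from
polynomially many noisy samples, and we prove that learning from long
trajectories is exponentially cheaper than learning from samples of the
vector field. Thirdly, we reduce our accessibility assumption to a
generic Lie algebra rank condition.

The algorithm is a recursive Gauss-Newton method~\cite{Ljung83} which
keeps at most one measurement from each trajectory. As in selective
sampling~\cite{CesaBianchi09}, it keeps a measurement only if the model
is uncertain about it. It also requires a certificate that the
linearisation is valid there. Our main new step is to show that such
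measurements remain frequent for as long as the model is inaccurate. For
this we use accessibility of the system together with a tangent
direction, a condition familiar from the theory of Lyapunov
exponents~\cite{Bedrossian22}. The confidence sets come
from~\cite{Abbasi11}, the stopping rule from~\cite{Angluin88}, and the
conversion of polynomials into networks from~\cite{Mhaskar96}.

Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the problem, and
Section~\ref{sec:statement} states the results.
Section~\ref{sec:random} contains estimates on random trajectories, which
we use in Section~\ref{sec:discrete} to learn discrete-time systems. The
main theorems are proved in Sections~\ref{sec:proof}
and~\ref{sec:chaos}. Differential equations and examples are the subject
of Sections~\ref{sec:odes} and~\ref{sec:examples}, and
Section~\ref{sec:conclusion} discusses limitations.

\section{Preliminaries}\label{sec:prelim}

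\subsection{Notation}
We write $\Norm{\cdot}$ for the Euclidean norm of a vector and the
Frobenius norm of a matrix, and $\Norm{\theta}_V^2=\theta^\top V\theta$.
The volume of a set $Z$ is $|Z|$, and $N_r(Z)$ is its closed
$r$-neighbourhood. The unit sphere of $\Reals^d$ is $\Sph$. We fix
\[
 \Omega=[-1,1]^m,\qquad Q=[-1,1]^d\times\Omega,
\]
a compact set $K\subset(-1,1)^d$ and an integer $M\geq2$. Positive
constants $C,c$ may change between occurrences. Unless stated otherwise,
constants depend only on $M,K,d,m$.

\subsection{Flows and the recurrent architecture}
We adopt the setting of~\cite{Aguiar23b}. The flow $\Flow(t,x,u)$ is the
state at time $t$ of a time-invariant system started at $x$ with input
$u$. On the period $[k\Delta,(k+1)\Delta)$ the input is a fixed waveform
with parameter $\omega_k\in\Omega$, for instance the constant $\omega_k$.
We identify $u$ with $(\omega_k)_{k\geq0}$. Let $\Phi(\tau,x,\omega)$ be
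the state reached from $x$ after a fraction $\tau\in[0,1]$ of a period
with parameter $\omega$, and let $F=\Phi(1,\cdot,\cdot)$. Then
\begin{gather*}
 x_0=x,\qquad x_{k+1}=F(x_k,\omega_k),\\
 \Flow((k+\tau)\Delta,x,u)=\Phi(\tau,x_k,\omega_k).
\end{gather*}
Only the restriction of $\Phi$ to $[0,1]\times Q$ will matter.

The class $\Hyp$ consists of the functions given, for $\tau\in[0,1)$, by
\begin{gather*}
 z_0=\beta(x),\qquad z_{k+1}=h(1,z_k,\omega_k),\\
 \hat\Flow((k+\tau)\Delta,x,u)
 =\gamma\big((1-\tau)z_k+\tau h(\tau,z_k,\omega_k)\big).
\end{gather*}
Here $\beta$ and $\gamma$ are affine with $\gamma\circ\beta=\mathrm{id}$,
and $h$ is an affine map followed by $\sigma=\tanh$ in each coordinate.

\subsection{Results from the literature}
\begin{fact}[Sublevel sets, see~\cite{Carbery99}]\label{f:sub}
If $g$ is smooth on an interval and $|g^{(r)}|\geq\kappa>0$ there, where
$r\geq1$, then $|\{|g|\leq t\}|\leq C_r(t/\kappa)^{1/r}$.
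\end{fact}

\begin{fact}[Propagation of smallness~\cite{Vessella99,Apraiz14}]
\label{f:small}
Let $g$ be analytic on a real ball of radius $2r$, with
$|\partial^\nu g|\leq|\nu|!\,(\kappa r)^{-|\nu|}$ for all multi-indices
$\nu$. Let $O$ be the concentric ball of radius $r$, and let $Z\subset O$
be measurable with $|Z|\geq\kappa|O|$. Then
$\sup_O|g|\leq C(\sup_Z|g|)^c$, where $C$ and $c$ depend only on
$\kappa>0$ and the dimension.
\end{fact}

\begin{fact}[Self-normalised bound~\cite{Abbasi11}]\label{f:self}
Let $v_i\in\Reals^p$ be a predictable sequence, and let $\xi_i$ be
adapted and $N(0,\varsigma^2)$ conditionally on the past. Put
$V_j=I+\sum_{i\leq j}v_iv_i^\top$. With probability at least $1-e^{-t}$,
for all $j$,
\[
 \Big\|\sum_{i\leq j}\xi_iv_i\Big\|_{V_j^{-1}}^2
 \leq\varsigma^2(\log\det V_j+2t).
\]
\end{fact}

\section{Problem Definition}\label{sec:problem}

\subsection{Class of systems}
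For a map $G:Q\to\Reals^d$ and a word
$w=(\omega_0,\dots,\omega_{\ell-1})$, let
$G_w=G(\cdot,\omega_{\ell-1})\circ\dots\circ G(\cdot,\omega_0)$. Its
action on a state and a tangent direction is
\[
 \tilde G_w(x,v)=\Big(G_w(x),\frac{DG_w(x)v}{\Norm{DG_w(x)v}}\Big)
 \in\Reals^d\times\Sph.
\]

\begin{definition}\label{def:class}
The class $\Maps(M)$ consists of the maps $G:Q\to\Reals^d$ with the
following properties.
\begin{enumerate}
\item $G$ extends holomorphically, with $\Norm{G}\leq M$, to the open
complex $1/M$-neighbourhood of $Q$, and
$\Norm{G(x,\omega)-G(x',\omega)}\geq\Norm{x-x'}/M$ on $Q$.
\item $N_{1/M}(G(K\times\Omega))\subset K$.
\item For each $(x,v)\in K\times\Sph$ there are $\ell\leq M$ and a point
of $\Omega^\ell$ at which the differential of $w\mapsto\tilde G_w(x,v)$
has $2d-1$ singular values of size at least $1/M$.
\end{enumerate}
A flow belongs to $\Flows(M)$ if $F\in\Maps(M)$ and $\Phi$ extends
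holomorphically, with $\Norm{\Phi}\leq M$, to the open complex
$1/M$-neighbourhood of $[0,1]\times Q$.
\end{definition}

Condition~2 says that $K$ is a trapping region; nearby trajectories may
still separate exponentially inside it. Condition~3 says that the inputs
can move the pair $(x,v)$ into some open set. It requires neither
controllability nor full actuation.

By Montel's theorem, $\Maps(M)$ is compact in $C^\infty(Q)$. There is
thus a constant $L\geq2\sqrt d$ which bounds, on this class, the
Lipschitz constants of $G(\cdot,\omega)$ and its inverse and the norms of
$D_xG$, $(D_xG)^{-1}$ and $D_x^2G$.

\subsection{Class of experiments}
Let $\mu$ be a law of $(x,u)$ under which $x,\omega_0,\omega_1,\dots$ are
independent, $x$ has a density on $K$, and the $\omega_k$ have a common
density on $\Omega$. Both densities take values in $[1/M,M]$, and they
need not be known. Random words are always drawn from this law.

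An \emph{experiment of length $T$} draws $(x,u)\sim\mu$ and an
independent uniform $\tau\in[0,1]$. It reports $x$, $\tau$,
$\omega_0,\dots,\omega_{T-1}$ and
\[
 y_k=x_k+\xi_k\quad(1\leq k\leq T),\qquad
 y'=\Flow(\tau\Delta,x,u)+\xi'.
\]
The noise vectors are independent $N(0,\varsigma^2I)$ with
$\varsigma\leq M$, and different experiments are independent. As in the
regression problem of~\cite{Aguiar23b}, the arguments of the flow are
known exactly and its values are noisy.

\section{Statement of the Main Results}\label{sec:statement}

An operation means an arithmetic operation, square root or comparison of
real numbers.

\begin{theorem}\label{thm:main}
For every $M$ there are constants $a,H_0$ and an algorithm with the
following property. Let $\Flow\in\Flows(M)$, let $T\geq1$ be an integer,
let $\eps>0$, and put $H=\max\{T,\lceil1/\eps\rceil,H_0\}$. The algorithm
uses at most $H^a$ experiments of length $T$ and $H^a$ operations. With
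probability at least $1-e^{-H}$ it returns $\hat\Flow\in\Hyp$ such that
\begin{equation}\label{eq:goal}
 \mu\Big\{\sup_{t\leq T\Delta}
 \Norm{\Flow(t,x,u)-\hat\Flow(t,x,u)}>\eps\Big\}\leq\eps.
\end{equation}
\end{theorem}

For chaotic systems the conclusion becomes stronger. Let $\Flows_+(M)$
consist of the flows in $\Flows(M)$ which \emph{expand on average}: for
some $\ell\leq M$, a random word $w$ of length $\ell$ satisfies
\[
 \Ex\log\Norm{DF_w(x)v}\geq1/M\quad\text{for all }(x,v)\in K\times\Sph.
\]
This is a uniform version of positivity of the top Lyapunov exponent.

\begin{theorem}\label{thm:uniform}
Let $\Flow\in\Flows_+(M)$, and run the same algorithm with the horizon
$H=\lceil\max\{CT,1/\eps,H_0\}\rceil$, where $C,H_0$ are sufficiently
large. With probability at least $1-e^{-H}$,
\[
 \Norm{\Flow(t,x,u)-\hat\Flow(t,x,u)}\leq\eps
\]
for all $t\in[0,T\Delta]$, all $x\in K$ and all inputs $u$.
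\end{theorem}

The next theorem shows that long trajectories and known initial states
are both essential.

\begin{theorem}\label{thm:lower}
Suppose that $\Flows_+(M)$ is nonempty, and fix $\varsigma>0$. There are
$M',\eps,c>0$ such that the following holds for all large $T$. Consider
any learner which, for each flow in $\Flows(M')$, returns with
probability at least $2/3$ some function satisfying~\eqref{eq:goal}.
\begin{enumerate}[(a)]
\item If it observes only noisy values of $\Flow(t,x,u)$ with
$t\leq cT\Delta$, or of the vector field $\partial_\tau\Phi(0,x,\omega)$,
then it needs at least $e^{cT}$ of them. This holds even if it chooses
$t$, $x\in K$ and the input adaptively.
\item Let $K$ be convex and $x$ uniform. If the learner observes
experiments of length $T$ in which $x$ too is reported with noise, then
it needs at least $e^{cT}$ of them.
\end{enumerate}
\end{theorem}

Part~(b) covers every method which only regresses measured states on
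inputs and earlier measured states. The horizon of the methods in
Theorem~\ref{thm:lower} is at most logarithmic in the amount of data,
while that of Theorem~\ref{thm:main} is a power of it.

\section{Linearisations along Random Trajectories}\label{sec:random}

Condition~3 enters the analysis through the following lemma. Part~(a)
compares a trajectory in progress with a new experiment. Part~(b) says
that a given perturbation is rarely amplified much less than the worst
one; estimates of this kind are classical for products of independent
matrices~\cite{Bougerol85}.

\begin{lemma}\label{lem:random}
There are $C$ and $c_0\in(0,1]$ such that the following hold for all
$G\in\Maps(M)$ and $k\geq0$, where $w=(\omega_0,\dots,\omega_{k-1})$.
\begin{enumerate}[(a)]
\item If $(x,u)\sim\mu$, then for every measurable set $\Acc$,
\[
 \Prob\{(G_w(x),\omega_k,\omega_{k+1},\dots)\in\Acc\}
 \leq C\mu(\Acc)^{c_0}.
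\]
\item For every $x\in K$, every matrix $P$ with $d$ rows and every
$\alpha>0$,
\[
 \Prob\{\Norm{DG_w(x)P}<\alpha\Norm{DG_w(x)}\Norm{P}\}\leq C\alpha^{c_0}.
\]
\end{enumerate}
\end{lemma}

\begin{sublemma}\label{sub:density}
Let $w$ be a random word of length $M$. For all $G\in\Maps(M)$,
$(x,v)\in K\times\Sph$ and Borel sets $Z\subset K\times\Sph$,
\[
 \Prob\{\tilde G_w(x,v)\in Z\}\leq C|Z|^c.
\]
\end{sublemma}

\begin{proof}
Put $q=2d-1$, $\Xi(w)=\tilde G_w(x,v)$ and
\[
 \Jac(w)=\sum_{S}\det(\partial_S\Xi^\top\partial_S\Xi),
\]
where $S$ ranges over the $q$-element sets of scalar coordinates of $w$.
Each step of $\tilde G$ is a local diffeomorphism, so appending inputs to
a word preserves full rank. By Condition~3, the analytic function $\Jac$
is not identically zero on $\Omega^M$. At each point it therefore has a
nonzero directional derivative of some order $r\geq0$.

This derivative stays bounded away from zero for nearby $(G,x,v,w)$.
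Finitely many such neighbourhoods, taken convex in $w$, cover the compact
set $\Maps(M)\times K\times\Sph\times\Omega^M$. Those with $r=0$ do not
meet $\{\Jac\leq t\}$ for small $t$. In the others, apply
Fact~\ref{f:sub} along parallel lines and use Fubini's theorem. This
gives $|\{\Jac\leq t\}|\leq Ct^c$, uniformly in $(G,x,v)$.

Let $t\leq1$. Where $\Jac>t$, some $\partial_S\Xi$ has least singular
value at least $c\sqrt t$. Partition $\Omega^M$ into equal cubes whose
side is comparable to a small constant times $\sqrt t$. The second
derivatives of $\Xi$ are bounded. Hence, in each cube meeting
$\{\Jac>t\}$ there is an $S$ such that
\[
 \Norm{\Xi(w)-\Xi(w')}\geq c\sqrt t\,\Norm{w-w'}
\]
whenever $w,w'$ differ only in the coordinates $S$. The preimage of $Z$
in each such slice has $q$-dimensional volume at most $Ct^{-q/2}|Z|$.
Integrating over the other coordinates and summing over the cubes gives
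$Ct^{-q}|Z|$. Since $w$ has a bounded density, the probability in
question is at most $Ct^c+Ct^{-q}|Z|$. We may assume $0<|Z|\leq1$ and
take $t=|Z|^{1/(2q)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
For $Y\subset K$ we have $\Prob\{G_w(x)\in Y\}\leq C|Y|^c$, with
$c\leq1$. If $k\geq M$, apply the sublemma to the last $M$ steps and to
$Y\times\Sph$. If $k<M$, use the density of $x$ and the Lipschitz bound
on $G_w^{-1}$. Now let $g(y)=\Prob\{(y,u)\in\Acc\}$. By independence and
Jensen's inequality, the probability in~(a) is
\begin{align*}
 \Ex g(G_w(x))&\leq C\int_0^1|\{y\in K:g(y)>t\}|^c\,\mathrm{d}t\\
 &\leq C\Big(\int_Kg\Big)^c\leq C\mu(\Acc)^c.
\end{align*}

In~(b) we may use operator norms, at the cost of constant factors. Taking
a top singular vector of $P$ reduces the claim to $P=v\in\Sph$. If
$k\leq M$, the event is empty for $\alpha\leq L^{-2M}$. Otherwise write
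$w=(w',w'')$ with $w'$ of length $M$, and condition on $w''$. The event
implies that $(y,v')=\tilde G_{w'}(x,v)$ satisfies
\[
 \Norm{DG_{w''}(y)v'}<L^{2M}\alpha\Norm{DG_{w''}(y)}.
\]
For each $y$, this confines $v'$ to within $L^{2M}\alpha$ of a hyperplane
through the origin. These pairs $(y,v')$ form a set of volume at most
$C\alpha$, and the sublemma applies.
\end{proof}

\section{Learning Discrete-Time Systems}\label{sec:discrete}

We first explain the idea. An exponentially small model error is
invisible after one step. If it matters for prediction, however, then
some trajectories amplify it. On the way it passes through a size which
is small enough for linearisation and large enough to be detected with
polynomially many samples. We use the measurement taken at that moment.

Two things could go wrong. A quadratic error might be amplified more than
the linear error which produced it. Also, the linear errors from
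different steps might cancel, as they do when the model differs from the
system by a change of coordinates. Lemma~\ref{lem:random}(b) will deal
with the first problem, and Lemma~\ref{lem:random}(a) with the second.

\subsection{Parameterisation}
Let $\chi_\nu$ be the tensor Chebyshev polynomials on $Q$, and let
$\mathcal{E}_r$ be the product of the closed Bernstein ellipses with
parameter $r>1$. Recall that $|\chi_\nu|\leq r^{|\nu|}$ on
$\mathcal{E}_r$, and that a function holomorphic near $\mathcal{E}_r$ and
bounded there by $M$ has Chebyshev coefficients at most
$2^{d+m}Mr^{-|\nu|}$. Fix $\rho>1$ such that $\mathcal{E}_{\rho^2}$ lies
within $1/(2M)$ of $Q$. For a square-summable family
$\theta=(\theta_\nu)$ in $\Reals^d$, put
\begin{gather*}
 G_\theta=\sum_\nu\rho^{-|\nu|}\theta_\nu\chi_\nu,\\
 \Norm{G}_*=\sup_{\mathcal{E}_{\rho^{1/4}}}\Norm{G}+\sup_Q\Norm{DG}.
\end{gather*}
Then $\Norm{G_\theta}_*\leq C\Norm{\theta}$, and $F=G_{\theta^\infty}$
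with $\Norm{\theta^\infty_\nu}\leq C\rho^{-|\nu|}$.

By Cauchy's estimates, $\Norm{\cdot}_*$ controls the $C^2$ norm on $Q$.
Consequently there is an integer $M'\geq2M$ such that, for all
$F\in\Maps(M)$ and all holomorphic $G$ which are real on $Q$,
\begin{equation}\label{eq:open}
 \Norm{G-F}_*\leq1/M'\ \Longrightarrow\ G\in\Maps(M').
\end{equation}
From now on $L$ and $c_0$ denote the constants of $\Maps(M')$.

\begin{lemma}\label{lem:small}
If $Z\subset Q$ is measurable and $|Z|\geq\kappa>0$, then
\[
 \Norm{G_\theta}_*\leq C\Norm{\theta}^{1-c}\sup_Z\Norm{G_\theta}^c,
\]
with constants which also depend on $\kappa$.
\end{lemma}

\begin{proof}
Normalise $\Norm{\theta}=1$. Cover $Q$ by finitely many balls of a small
fixed radius. One of them meets $Z$ in a set of volume at least
$c\kappa$. Apply Fact~\ref{f:small} in this ball and then along chains of
overlapping balls. We obtain
$s:=\sup_Q\Norm{G_\theta}\leq C\sup_Z\Norm{G_\theta}^c$. The $\nu$th
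Chebyshev coefficient of $G_\theta$ has norm at most
$\min\{\rho^{-|\nu|},Cs\}\leq C\rho^{-|\nu|/2}\sqrt s$. Summation gives
$\Norm{G_\theta}_*\leq C\sqrt s$.
\end{proof}

We keep the polynomials of degree at most $n=H^2$ in each variable, so
that $\theta\in\Reals^p$ with $p=d(n+1)^{d+m}$. Write
$G_\theta(x,\omega)=B(x,\omega)\theta$, and enlarge $L$, independently of
$n$, so that $\Norm{B}\leq L$ on $Q$. Set
\begin{gather*}
 \zeta=\rho^{-n},\qquad R=H^{2(d+m)+4},\qquad\Lambda=H^{5/c_0},\\
 \delta=(HR)^{-3}\Lambda^{-1},\qquad N=H^{a_0},
\end{gather*}
where the integer $a_0$ is chosen below. The constant $H_0$ is chosen
last, and we use $H\geq H_0$ without further comment. In particular, the
truncation $\theta^*$ of $\theta^\infty$ has $\Norm{\theta^*}\leq C$, and
\begin{equation}\label{eq:tail}
 \Norm{F-G_{\theta^*}}_*\leq\zeta,\quad
 (3L)^H\zeta\leq\frac{\delta}{2R},\quad N\zeta^2\leq1.
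\end{equation}

\subsection{Algorithm}
The algorithm stores a list of pairs
$(J,z)\in\Reals^{d\times p}\times\Reals^d$. Its current estimate is
\begin{equation}\label{eq:ridge}
 V=I+\sum J^\top J,\quad\hat\theta=V^{-1}\sum J^\top z,\quad
 G=G_{\hat\theta}.
\end{equation}
Given $(x,u)$, it simulates $\hat x_0=x$,
$\hat x_{k+1}=G(\hat x_k,\omega_k)$ for $T$ steps. Put
$A_k=D_xG(\hat x_k,\omega_k)$, $B_k=B(\hat x_k,\omega_k)$ and
$A_{k,j}=A_{k-1}\cdots A_j$, with $A_{k,k}=I$. The sensitivity of
$\hat x_k$ to the parameters, and its uncertainty, are
\[
 J_k=\sum_{j<k}A_{k,j+1}B_j,\qquad s_k=\Norm{J_kV^{-1/2}}.
\]
Note that $s_k^2=\operatorname{tr}(J_kV^{-1}J_k^\top)$. Define
recursively, with $b_0=0$,
\begin{equation}\label{eq:envelope}
\begin{aligned}
 E_k&=\min\{2\sqrt d,\ Rs_k+b_k\},\\
 b_k&=\sum_{j<k}\Norm{A_{k,j+1}}\,(LE_j^2+2R\delta E_j+\zeta).
\end{aligned}
\end{equation}
These will bound the prediction error and the linearisation error,
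respectively. We call $(x,u)$ \emph{informative} if
\begin{equation}\label{eq:informative}
 s_k\geq\delta\quad\text{and}\quad b_k\leq\delta/R
 \quad\text{for some }k\leq T.
\end{equation}
This test does not involve the measurements of the current experiment.
The algorithm has three steps.
\begin{enumerate}
\item Store $(B(x,\omega_0),y_1)$ for each of the first $N$ experiments.
\item Draw further experiments one at a time, and discard those which are
not informative. For an informative one, take the first $k$
satisfying~\eqref{eq:informative}, store
\[
 (J_k,\ y_k-\hat x_k+J_k\hat\theta),
\]
and recompute~\eqref{eq:ridge}.
\item Return $G$ once $N$ consecutive experiments have been discarded.
Abort if Step~2 stores more than $2R/\delta^2$ pairs.
\end{enumerate}
It uses at most $N(2R/\delta^2+3)$ experiments, each processed in a
number of operations polynomial in $p$ and $T$.

\begin{theorem}[Learning discrete-time systems]\label{thm:discrete}
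Let $F\in\Maps(M)$. With probability at least $1-3e^{-2H}$, the algorithm
returns $G\in\Maps(M')$ with $\Norm{\hat\theta-\theta^*}\leq R$,
$\Norm{G-F}_*\leq2R\delta$ and
\begin{equation}\label{eq:discrete}
 \mu\Big\{\max_{k\leq T}\Norm{x_k-\hat x_k}>2R\delta\Big\}\leq1/H.
\end{equation}
\end{theorem}

\subsection{Validity of the error bounds}
We call $(V,\hat\theta)$ \emph{valid} if
\begin{gather}
 \Norm{G_\theta}_*\leq(\delta/d)\Norm{\theta}_V
 \quad\text{for all }\theta\in\Reals^p,\label{eq:warm}\\
 \Norm{\hat\theta-\theta^*}_V\leq R.\label{eq:conf}
\end{gather}
For a valid pair, $\Norm{BV^{-1/2}}\leq\delta$ on $Q$ and
$\Norm{G-F}_*\leq2R\delta$. By~\eqref{eq:open} we then have
$G\in\Maps(M')$, so the simulated trajectories stay in $K$.

\begin{lemma}\label{lem:envelope}
If $(V,\hat\theta)$ is valid, then for all $x\in K$, all $u$ and all
$k\leq T$, the error $e_k=x_k-\hat x_k$ satisfies
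\[
 \Norm{e_k-J_k(\theta^*-\hat\theta)}\leq b_k,\qquad\Norm{e_k}\leq E_k.
\]
\end{lemma}

\begin{proof}
We have $e_0=0$ and $e_{j+1}=A_je_j+B_j(\theta^*-\hat\theta)+r_j$, where,
suppressing the argument $\omega_j$,
\begin{align*}
 r_j={}&F(x_j)-F(\hat x_j)-D_xF(\hat x_j)e_j\\
 &+D_x(F-G)(\hat x_j)e_j+(F-G_{\theta^*})(\hat x_j).
\end{align*}
Thus $\Norm{r_j}\leq L\Norm{e_j}^2+2R\delta\Norm{e_j}+\zeta$ and
\[
 e_k-J_k(\theta^*-\hat\theta)=\sum_{j<k}A_{k,j+1}r_j.
\]
Also $\Norm{J_k(\theta^*-\hat\theta)}\leq Rs_k$ by~\eqref{eq:conf}, and
$\Norm{e_k}\leq2\sqrt d$. Both claims follow by induction on $k$.
\end{proof}

\begin{lemma}\label{lem:valid}
If $a_0$ is large enough, then with probability at least $1-2e^{-2H}$ all
estimates from the end of Step~1 onwards are valid, and the algorithm
does not abort.
\end{lemma}

\begin{proof}
Fix a cube $Z\subset K\times\Omega$ and divide it into $q^{d+m}$ equal
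cubes. If $N\geq Cq^{d+m}(q^2+H)$, Chernoff's bound shows that, with
probability at least $1-e^{-2H}$, each of them contains at least $q^2$ of
the points $(x,\omega_0)$ of Step~1. Suppose that this happens, and let
$\Norm{\theta}_V\leq1$. Then $\Norm{\theta}\leq1$, and the sum of
$\Norm{G_\theta}^2$ over the sample points is at most one. Each small
cube therefore contains a point where $\Norm{G_\theta}\leq1/q$, so
$\sup_Z\Norm{G_\theta}\leq C/q$. Lemma~\ref{lem:small} gives
$\Norm{G_\theta}_*\leq Cq^{-c}$. Taking for $q$, and then for $N$, a
large fixed power of $H$ proves~\eqref{eq:warm}. This inequality persists
because $V$ only increases.

Write each stored value as $z=J\theta^*+\xi+r$, where $\xi$ is the
measurement noise. The choice of a measurement and its matrix $J$ depend
only on initial states, inputs and previously stored values. Hence
Fact~\ref{f:self} applies to the rows of the stored matrices. Moreover,
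\[
 V(\hat\theta-\theta^*)=\sum J^\top\xi+\sum J^\top r-\theta^*,
\]
and $\Norm{\sum J^\top r}_{V^{-1}}^2\leq\sum\Norm{r}^2$ because
$\sum J^\top J\preceq V$. With probability at least $1-e^{-2H}$, we thus
have at all times
\begin{equation}\label{eq:radius}
\begin{aligned}
 \Norm{\hat\theta-\theta^*}_V\leq{}&M(\log\det V+4H)^{1/2}\\
 &+\Big(\sum\Norm{r}^2\Big)^{1/2}+C.
\end{aligned}
\end{equation}

We argue by induction on the number $i\leq2R/\delta^2+1$ of pairs stored
in Step~2, assuming that the earlier estimates were valid. All stored
matrices then satisfy $\Norm{J}\leq L^{T+1}$, so
\[
 \log\det V\leq p\log\big(1+(N+i)L^{2T+2}\big)\leq R.
\]
Each pair from Step~2 multiplies $\det V$ by
$\det(I+J_kV^{-1}J_k^\top)\geq1+\delta^2$. Hence $i\leq2R/\delta^2$, and
the algorithm does not abort. We have $\Norm{r}\leq\zeta$ in Step~1, and
$\Norm{r}\leq\delta/R$ in Step~2 by Lemma~\ref{lem:envelope}. Therefore
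$\sum\Norm{r}^2\leq N\zeta^2+2/R\leq2$. The right-hand side
of~\eqref{eq:radius} is then at most $R$, which proves~\eqref{eq:conf}.
\end{proof}

\subsection{Frequency of informative experiments}
The following lemma is the central step of the paper.

\begin{lemma}\label{lem:progress}
Let $(V,\hat\theta)$ be valid, and let $\Acc$ be the set of informative
pairs $(x,u)$. Then
\[
 \mu\Big\{\max_{k\leq T}E_k>2R\delta\Big\}
 \leq CT^3\Lambda^{-c_0}+CT\mu(\Acc)^{c_0}.
\]
\end{lemma}

\begin{proof}
Let $P_j=B_jV^{-1/2}$, so that $\Norm{P_j}\leq\delta$. Put $U_0=0$ and
\[
 U_k=\max_{j<k}\Norm{A_{k,j+1}P_j}.
\]
Call $(x,u)$ \emph{regular} if, for all $0\leq i<j\leq k\leq T$,
\[
 \Norm{A_{k,j}}\,\Norm{A_{j,i+1}P_i}\leq\Lambda\Norm{A_{k,i+1}P_i}.
\]
Conditionally on $x,\omega_0,\dots,\omega_{j-1}$, the state $\hat x_j$
and the matrix $A_{j,i+1}P_i$ are fixed. By Lemma~\ref{lem:random}(b) and
a union bound, regularity fails with probability at most
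$CT^3\Lambda^{-c_0}$. Fix a regular pair. Since
$A_{k,j+1}=A_{k,j}A_j^{-1}$, it satisfies
\begin{equation}\label{eq:regular}
 \Norm{A_{k,j+1}}\,U_j\leq L\Lambda U_k,\qquad j<k\leq T.
\end{equation}

The \emph{restart at time $i$} is the pair
$(\hat x_i,\omega_i,\omega_{i+1},\dots)$. Let $s_k^i,b_k^i,E_k^i$ be the
quantities which the algorithm would compute for this pair after $k-i$
steps. In particular,
\[
 s_k^i=\Big\|\sum_{j=i}^{k-1}A_{k,j+1}P_j\Big\|\leq TU_k.
\]
Each summand is the difference of two such sums, so
$U_k\leq2\max_{i\leq k}s_k^i$. Cancellation therefore cannot hide a large
term from all the restarts.

Let $k^*$ be the first $k\leq T$ with $\max_{i\leq k}s_k^i\geq\delta$,
and let $k^*=T$ if there is none. From $s_{k+1}^i\leq Ls_k^i+\delta$ we
obtain
\begin{equation}\label{eq:stopped}
 s_k^i\leq2L\delta,\qquad U_k\leq4L\delta\qquad(i\leq k\leq k^*).
\end{equation}
We claim that, in the same range,
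\begin{equation}\label{eq:claim}
 b_k^i\leq\frac{U_k}{8LR}+(3L)^k\zeta\leq\frac{\delta}{R}.
\end{equation}
The second inequality follows from~\eqref{eq:stopped}
and~\eqref{eq:tail}. We prove the first by induction on $k$, starting
from $b_i^i=0$. If it holds for $i\leq j<k$, then for these $j$
\[
 E_j^i\leq3LR\delta,\qquad E_j^i\leq2RTU_j+(3L)^j\zeta.
\]
Using $4L^2R\delta\leq1$, we get
\begin{align*}
 L(E_j^i)^2+2R\delta E_j^i+\zeta&\leq4L^2R\delta E_j^i+\zeta\\
 &\leq8L^2R^2T\delta\,U_j+2(3L)^j\zeta.
\end{align*}
Insert this in~\eqref{eq:envelope}. Apply~\eqref{eq:regular} to the first
term and $\Norm{A_{k,j+1}}\leq L^{k-j}$ to the second. The result is
\[
 b_k^i\leq8L^3R^2T^2\Lambda\delta\,U_k+(3L)^k\zeta.
\]
The coefficient of $U_k$ is at most $8L^3/(HR)\leq1/(8LR)$, which
proves~\eqref{eq:claim}.

If $s_{k^*}^i\geq\delta$ for some $i$, then by~\eqref{eq:claim} the
restart at time $i$ is informative. Otherwise $k^*=T$ and $s_k<\delta$
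for all $k\leq T$, so that $E_k\leq R\delta+\delta/R\leq2R\delta$. Thus a
regular pair with $\max_kE_k>2R\delta$ has an informative restart at some
time $i<T$. By Lemma~\ref{lem:random}(a), each of these $T$ events has
probability at most $C\mu(\Acc)^{c_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
An estimate with $\mu(\Acc)>1/\Lambda$ leads to $N$ consecutive discards
with conditional probability at most $e^{-N/\Lambda}$. At most
$2R/\delta^2+1$ estimates are tested. For large $a_0$, the probability of
returning such an estimate is therefore at most $e^{-2H}$. Outside this
event and the exceptional event of Lemma~\ref{lem:valid}, the returned
estimate is valid and has $\mu(\Acc)\leq1/\Lambda$.
Lemmas~\ref{lem:envelope} and~\ref{lem:progress} then bound the
probability in~\eqref{eq:discrete} by $CH^{-2}\leq1/H$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

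Errors inside a control period are not fed back into the recursion, so
ordinary regression is enough to learn the behaviour between sampling
instants. Apply~\eqref{eq:ridge} to the measurements $y'$ of the first
$N$ experiments, using weighted Chebyshev polynomials in
$(2\tau-1,x,\omega)$. The proof of Lemma~\ref{lem:valid} applies with one
more variable and without Step~2, provided $\rho$ was chosen close enough
to one and $a_0$ large enough. With probability at least $1-2e^{-2H}$, it
gives a polynomial $\hat\Phi$ with
$\Norm{\hat\Phi-\Phi}\leq2R\delta$ on $[0,1]\times Q$.

Let $G$ be given by Theorem~\ref{thm:discrete}, and put
\[
 \bar\Phi=\hat\Phi+(1-\tau)(x-\hat\Phi|_{\tau=0})
 +\tau(G-\hat\Phi|_{\tau=1}).
\]
Then $\Norm{\bar\Phi-\Phi}\leq6R\delta$, $\bar\Phi|_{\tau=0}=x$ and
$\bar\Phi|_{\tau=1}=G$. Following~\cite{Aguiar23b}, we approximate
\[
 \Psi=x+\tau^{-1}(\bar\Phi-x).
\]
This is a polynomial of degree at most $n$ in each coordinate of
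$\mathbf{y}=(\tau,x,\omega)$, and $\Psi|_{\tau=1}=G$.

We use Mhaskar's construction~\cite{Mhaskar96}. Each derivative of
$\sigma$ is a nonzero integer polynomial in $\sigma$, and $\sigma(1)$ is
transcendental. Thus no derivative of $\sigma$ vanishes at $1$, and
\[
 \mathbf{y}^\nu=\frac{\partial_v^\nu\,
 \sigma(v^\top\mathbf{y}+1)|_{v=0}}{\sigma^{(|\nu|)}(1)}.
\]
Replace the derivative by a forward difference quotient with step $\eta$.
On $[0,1]\times Q$ the error is at most
$\eta|\nu|\sup|\sigma^{(|\nu|+1)}|/|\sigma^{(|\nu|)}(1)|$. The supremum
is at most the sum of the absolute values of the coefficients of the
corresponding integer polynomial. We can therefore compute, in
polynomially many operations, a step $\eta$ and a network
\[
 g(\mathbf{y})=W'\sigma(W\mathbf{y}+\mathbf{1})
\]
with $(n+1)^{d+m+1}$ units such that $\Norm{g-\Psi}\leq\zeta$ on
$[0,1]\times Q$. For $z=(z',z'')$ with $z''\in\Reals^d$, define
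\begin{gather*}
 \beta(x)=(0,x),\qquad\gamma(z)=W'z'+z'',\\
 h(\tau,z,\omega)=
 \sigma\big(W(\tau,\gamma(z),\omega)+\mathbf{1},\,0\big).
\end{gather*}
Then $\gamma\circ\beta=\mathrm{id}$ and
$\gamma(h(\tau,z,\omega))=g(\tau,\gamma(z),\omega)$. Let
$\hat\Flow\in\Hyp$ be the resulting function.

The decoded states $x'_k=\gamma(z_k)$ satisfy
$x'_{k+1}=g(1,x'_k,\omega_k)$. Since $\zeta\leq1/M'$, they stay in $K$,
and $\Norm{x'_k-\hat x_k}\leq L^k\zeta\leq\delta$ for $k\leq T$.
Moreover,
\[
 \hat\Flow((k+\tau)\Delta,x,u)=(1-\tau)x'_k+\tau g(\tau,x'_k,\omega_k)
\]
is within $\zeta$ of $\bar\Phi(\tau,x'_k,\omega_k)$. As $\Phi$ is
Lipschitz, for all $x\in K$ and all $u$ we obtain
\begin{equation}\label{eq:final}
 \sup_{t\leq T\Delta}\Norm{\Flow-\hat\Flow}
 \leq C\Big(R\delta+\max_{k\leq T}\Norm{x_k-\hat x_k}\Big).
\end{equation}
Since $CR\delta\leq1/H\leq\eps$, inequality~\eqref{eq:discrete}
gives~\eqref{eq:goal}. The failure probability is at most
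$5e^{-2H}\leq e^{-H}$, and the numbers of experiments and operations are
bounded by fixed powers of $H$. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:uniform} and~\ref{thm:lower}}
\label{sec:chaos}

Both proofs use the separation of nearby trajectories.

\begin{lemma}\label{lem:separate}
There are $\lambda,\eps_0\in(0,1]$ such that the following holds for
$\Flow\in\Flows_+(M)$ and $T\geq C$. Let $x,x'\in K$ with
$\Norm{x-x'}\geq e^{-\lambda T}$, and apply the same random input to
both. Then
\[
 \Prob\Big\{\max_{k\leq T}\Norm{x_k-x'_k}\leq\eps_0\Big\}\leq1/4.
\]
\end{lemma}

\begin{proof}
The increments of $\log\Norm{x_k-x'_k}$ over blocks of $\ell$ steps are
at most $M\log L$ in absolute value. Choose $\eps_0$ small. By Taylor's
formula, an increment has conditional mean at least $1/(2M)$ whenever the
distance at the start of its block is at most $\eps_0$. Take
$\lambda=1/(8M^2)$ and $T\geq2M$. On the event in question, the
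$\lfloor T/\ell\rfloor$ increments sum to at most $\lambda T$, while
their conditional means sum to at least $2\lambda T$. By Azuma's
inequality, this has probability at most $e^{-cT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We work on the event of Section~\ref{sec:proof}, with horizon $H$. Draw
$(x,u)\sim\mu$. By Lemma~\ref{lem:random}(a), with probability at least
$3/4$ neither this pair nor its restart at time one lies in the
exceptional set of~\eqref{eq:discrete}. In that case the true
trajectories from $F(x,\omega_0)$ and from $G(x,\omega_0)$ both stay
within $2R\delta$ of $\hat x_1,\dots,\hat x_H$. They are then within
$\eps_0$ of each other for $H-1$ steps.

By Lemma~\ref{lem:separate}, applied conditionally on $(x,\omega_0)$, the
set
\[
 Z=\{(x,\omega)\in K\times\Omega:
 \Norm{(F-G)(x,\omega)}<e^{-\lambda(H-1)}\}
\]
has probability at least $1/2$. Hence $|Z|\geq1/(2M^2)$. Since
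$\Norm{\hat\theta-\theta^\infty}\leq R+C$, Lemma~\ref{lem:small} gives
\[
 \Norm{F-G}_*\leq e^{-cH}.
\]
For all $x\in K$, all $u$ and $k\leq T$, it follows that
$\Norm{x_k-\hat x_k}\leq L^Te^{-cH}\leq R\delta$, because $H\geq CT$. Now
apply~\eqref{eq:final} on $[0,T\Delta]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Flow\in\Flows_+(M)$ and a vector $v$ of length
$s=Le^{-\lambda(T-1)}$. The translated flow
\[
 \Flow'(t,x,u)=v+\Flow(t,x-v,u)
\]
belongs to $\Flows(M')$ for large $T$, by~\eqref{eq:open}. The points
$F(x,\omega_0)$ and $F(x-v,\omega_0)$ lie in $K$ at distance at least
$s/L$. By Lemma~\ref{lem:separate},
$\sup_{t\leq T\Delta}\Norm{\Flow-\Flow'}>\eps_0-s$ with
$\mu$-probability at least $3/4$. For $\eps=\eps_0/3$, no function can
therefore satisfy~\eqref{eq:goal} for both flows. The two laws of the
data of a successful learner must be at total variation distance at least
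$1/3$.

Two Gaussian measurements whose means are at distance $r$ can be coupled
to agree except with probability $r/\varsigma$. In case~(a), the means
under $\Flow$ and $\Flow'$ differ by at most
$CsL^{cT}\leq e^{-\lambda T/2}$, if $c$ is small. Coupling the
measurements one at a time shows that at least
$\varsigma e^{\lambda T/2}/3$ are needed.

In case~(b), convexity of $K$ lets us couple the initial states so that
$x'=x+v$ except with probability $Cs$. With equal inputs and sampling
times, all $T+2$ measured states then differ by exactly $v$. One
experiment thus contributes at most $Cs+(T+2)s/\varsigma$ to the total
variation distance, and the claim follows.
\end{proof}

\section{Flows of Differential Equations}\label{sec:odes}

We now turn to systems $\dot x=f(x,u)$ with piecewise constant inputs,
and write $f_\omega=f(\cdot,\omega)$. Let $\Lie$ be the ideal generated
by the differences $f_\omega-f_{\omega'}$ in the Lie algebra generated by
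the $f_\omega$, $\omega\in\Omega$. A vector field $Y$ lifts to
$\Reals^d\times\Sph$ as
\[
 \tilde Y(x,v)=\big(Y(x),\,(I-vv^\top)DY(x)v\big),
\]
and this operation preserves brackets.

\begin{lemma}\label{lem:ode}
Let $f$ be real analytic, and suppose that
\begin{enumerate}[I)]
\item $K$ is a smoothly bounded domain, and each $f_\omega$ points
strictly inwards along its boundary;
\item the space $\{\tilde Y(x,v):Y\in\Lie\}$ has dimension $2d-1$ at each
$(x,v)\in K\times\Sph$.
\end{enumerate}
Then for every sufficiently small $\Delta>0$ the flow belongs to
$\Flows(M)$ for some $M$.
\end{lemma}

For control-affine systems, Assumption~II is the projective H\"ormander
condition of~\cite{Bedrossian22}. The lemma is a uniform version of
accessibility under sampling~\cite{Sontag82}.

\begin{proof}
The analyticity of $\Phi$ and Conditions~1 and~2 of
Definition~\ref{def:class} follow from analytic dependence of solutions,
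their uniqueness, and Assumption~I.

For Condition~3, fix $\pi\in K\times\Sph$. By Assumption~II, the fields
$(\tilde f_\omega,1)$, in which time is added as a state, generate a Lie
algebra of full rank $2d$ at $(\pi,0)$. By Krener's accessibility
lemma~\cite[Chapter~4]{Sontag98}, there are $2d$ input values and
positive durations at which the map from the durations to the final point
is a local diffeomorphism. Holding the total duration $S$ fixed, we
obtain an embedding $\Theta$ of a closed $(2d-1)$-dimensional ball of
durations into a chart of $\Reals^d\times\Sph$.

Extend each of these inputs by its last value to $\lceil S/\Delta\rceil$
periods, and replace it on each period by its average. The averages lie
in $\Omega$ and depend continuously on the durations, and the input
changes on at most $2d$ periods. The resulting final-point map from an
initial point $\pi'$ thus converges uniformly to $\Theta$ as $\Delta\to0$
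and $\pi'\to\pi$. By Brouwer's theorem, its image contains a ball for all
small $\Delta$ and all $\pi'$ near $\pi$. By Sard's theorem,
$w\mapsto\tilde F_w(\pi')$ then has rank $2d-1$ somewhere. Compactness of
$K\times\Sph$ gives a common range of $\Delta$ and, for each $\Delta$ in
this range, a common $M$.
\end{proof}

The rank condition is generic, even with a single input.

\begin{lemma}\label{lem:generic}
Let $f$ be real analytic, let $q=d^2+2d$, and let $\omega_{(1)}$ be the
first coordinate of $\omega$. For almost every choice of affine vector
fields $Y_1,\dots,Y_q$, the field
$f(x,\omega)+\sum_{i=1}^q\omega_{(1)}^iY_i(x)$ satisfies Assumption~II.
\end{lemma}

\begin{proof}
Take the $q$ differences between the perturbed fields at
$\omega=(j/q,0,\dots,0)$, $1\leq j\leq q$, and at $\omega=0$. Their
values and first derivatives at $x$ form a $(d+d^2)\times q$ matrix. For
each $x$ this matrix is an invertible affine function of
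$(Y_1,\dots,Y_q)$, by Vandermonde's formula. The matrices of deficient
rank form a finite union of manifolds of codimension at least $d+1$.
Since $x$ ranges over $d$ dimensions, almost every choice gives full rank
for all $x$. The lifts of the differences then span every tangent space.
\end{proof}

\section{Examples}\label{sec:examples}

Assumption~II holds whenever $\Lie$ contains all $\partial_i$ and all
$x_i\partial_j$ with $i\neq j$, since rigid motions act transitively on
$\Reals^d\times\Sph$ for $d\geq2$. Also, if $Y\in\Lie$ and $f_\omega$ is
a finite sum of eigenvectors of $\ad_Y=[Y,\cdot]$ with distinct
eigenvalues, then $\Lie$ contains those whose eigenvalue is not zero. In
the first two examples $u$ ranges over any nondegenerate compact
interval, and states and inputs are to be rescaled into $Q$.

\subsection{The FitzHugh-Nagumo oscillator}
After a change of time scale, the system used in~\cite{Aguiar23b} is
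\[
 \dot x_1=x_1-x_1^3-x_2+u,\qquad
 \dot x_2=\kappa(x_1+\alpha_1-\alpha_2x_2),
\]
with $\kappa,\alpha_2>0$. Every large sublevel set of
$\kappa x_1^2+x_2^2$ satisfies Assumption~I. The ideal $\Lie$ contains
$\partial_1$ and $[\partial_1,[\partial_1,f]]=-6x_1\partial_1$. The
components of $f$ with eigenvalues $1$ and $-1$ under
$\ad_{x_1\partial_1}$ are $\kappa x_1\partial_2$ and
$(u-x_2)\partial_1$. Hence $\Lie$ contains $x_1\partial_2$,
$x_2\partial_1$ and $\partial_2=[\partial_1,x_1\partial_2]$.
Theorem~\ref{thm:main} therefore applies for all small $\Delta$.

\subsection{The Lorenz system}
With the classical parameters, one input and a shifted third coordinate,
the equations are
\begin{align*}
 \dot x_1&=10(x_2-x_1)+u,\qquad\dot x_2=-x_1x_3-x_2,\\
 \dot x_3&=x_1x_2-\tfrac83(x_3+28).
\end{align*}
Every large ball centred at $(0,0,10)$ satisfies Assumption~I. The ideal
$\Lie$ contains $\partial_1$ and
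$Y_0=[\partial_1,f]+10\partial_1=x_2\partial_3-x_3\partial_2$. With
$\kappa=112/15$ and $Y_1=x_3\partial_1+\kappa\partial_2$,
\[
 [Y_0,f]=-10Y_1-\tfrac53(x_3\partial_2+x_2\partial_3).
\]
The two terms have eigenvalues $-1$ and $-4$ under $\ad_{Y_0}^2$. So
$\Lie$ contains $Y_1$, $x_2\partial_3$, $x_3\partial_2$,
$Y_2=[Y_0,Y_1]=x_2\partial_1-\kappa\partial_3$ and
$Y_3=[x_2\partial_3,x_3\partial_2]=x_2\partial_2-x_3\partial_3$. It also
contains $x_1x_2\partial_3$, the component of $f$ with eigenvalue $2$
under $\ad_{Y_3}$. Next,
\begin{align*}
 [Y_2,x_1x_2\partial_3]&=x_2^2\partial_3,\\
 [Y_1,x_2^2\partial_3]&=2\kappa x_2\partial_3-x_2^2\partial_1,\\
 [Y_1,x_2^2\partial_1]&=2\kappa x_2\partial_1.
\end{align*}
This gives $x_2\partial_1$ and $\partial_3$, and their brackets with
$Y_0$ give $x_3\partial_1$ and $\partial_2$. Finally,
$[\partial_2,x_1x_2\partial_3]=x_1\partial_3$ and
$[Y_0,x_1\partial_3]=x_1\partial_2$. Theorem~\ref{thm:main} applies again
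for all small $\Delta$, with no information about the attractor.

\subsection{Systems which expand on average}
Let $f_0$ be a smooth vector field with a nontrivial uniformly hyperbolic
attractor, such as a suspended solenoid, and let $K$ be a small smooth
trapping neighbourhood of it. Its expanding invariant cone field persists
under small, possibly time-varying, $C^1$ perturbations. By polynomial
approximation and Lemma~\ref{lem:generic}, there is an analytic $f$
satisfying Assumptions~I and~II with all $f_\omega$ close to $f_0$ in
$C^1$. For this system and small $\Delta$, we have
$\Norm{DF_w(x)}\geq ce^{c\ell}$ for all $x\in K$ and all words of length
$\ell$. Integrating the tail bound in Lemma~\ref{lem:random}(b) gives
$\Ex\log\Norm{DF_w(x)v}\geq c\ell-C$. The flow thus lies in $\Flows_+(M)$
for some $M$, and Theorems~\ref{thm:uniform} and~\ref{thm:lower}(a)
apply.

\section{Conclusions}\label{sec:conclusion}

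Under a generic accessibility condition, the flow of an analytic control
system with a trapping region can be learned at a cost polynomial in the
horizon, without any stability. The reason is that trajectories which
amplify a model error also make that error measurable. For chaotic
systems this gives an exponential advantage over learning from samples of
the vector field, and so confirms in a precise form the motivation
of~\cite{Aguiar23b}.

The result has several limits. The exponent $a$ is large and depends on
the dimensions and on $M$. Operations are counted over the real numbers,
and the network, whose weights can be very large, is obtained from a
polynomial model rather than by gradient descent. Condition~3 excludes
autonomous systems and systems with an invariant foliation, such as
cascades, and we do not know whether it can be removed. It also remains
open whether partial observations, or experiments which all start from
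one known state, are enough.

\end{document}
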